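# The Risk of Maximum Likelihood Principal Component Analysis for Every Known Gaussian Error Covariance, with an Extension to Multiplicative Errors

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A fixed $p\times n$ matrix, $p\ge n$, is observed with Gaussian measurement error whose $np$ entries have an arbitrary known, non-singular covariance. We show that the expected squared Mahalanobis error of maximum likelihood principal component analysis with $r$ components equals the best rank-$r$ approximation error plus $rp$, up to a relative error of order $\{(n/p)\log(ep/n)\}^{1/2}$. No condition is placed on the matrix, its eigenvalues or the size of the errors. Over matrices of rank $r$, the method is therefore minimax within a universal factor, and asymptotically exactly minimax as $p/n\to\infty$. In that limit, almost all of its error lies in the loadings. For independent additive and multiplicative errors with known variance bounds and multiplicative standard deviation at most one, a second estimator attains the minimax rate $r(n+p)$ over rank-$r$ matrices in a truncated standardized loss, using only two moments. Both results come from a maximal inequality in terms of the Hilbert series of the model. We make no claim of computational efficiency.

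*Key words:* high-dimensional data, Hilbert series, maximum likelihood, measurement error, minimax risk, multiplicative error, principal component analysis

## 1. Introduction

The entries of an expression matrix or a collection of spectra are rarely measured with equal precision. Error variances change between variables and between samples, errors may be correlated in both directions, and their size often grows with the signal. Ordinary principal component analysis (PCA) ignores all of this.

Hellton & Thoresen (2014) studied the consequences by fixing the error-free data and expanding the eigen decomposition for small additive errors. They found that the leading scores are stable, while the loadings are much more variable. They also pointed to two matters outside their analysis. One is PCA that uses the error structure, such as the maximum likelihood PCA (MLPCA) of Wentzell *et al.* (1997). The other is the combination of additive and multiplicative error proposed by Rocke & Durbin (2001). Behind both lies the question of how much damage remains once the errors are properly accounted for.

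If the error covariance is a Kronecker product, MLPCA is a singular value decomposition of whitened data, for which a detailed theory exists (Cai & Zhang, 2018; Leeb & Romanov, 2021). For entry-specific variances, Zhang *et al.* (2022) corrected the diagonal of the Gram matrix, while Landa & Kluger (2023) and Landa *et al.* (2026) estimated scalings of the rows and columns. These methods do not need the variances to be known, but no such scaling can whiten a general error structure.

For a general covariance, MLPCA has no spectral form. The closest result known to us is that of Law *et al.* (2021) on rank-constrained least squares with an arbitrary design, which gives the order $r(n+p)$ up to a logarithmic factor. Logarithms also arise from covering numbers of algebraic sets (Zhang & Kileel, 2023). For signal-dependent errors, they arise from the combinatorial dimensions used in general estimation theory (Srebro *et al.*, 2004; Baraud *et al.*, 2017).

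In this paper, we determine the risk of MLPCA from both sides, with its exact leading term when $p/n\to\infty$, for every data matrix and every known non-singular Gaussian error covariance. Beyond the approximation error, this term depends on neither. The contrast between scores and loadings thus holds for MLPCA at every noise level and under every correlation structure. We also give a rule for component selection, and find the minimax rate for low-rank matrices under independent additive and multiplicative errors of known size. The main tool is a bound on how well an arbitrary set can fit noise, which appears to be new.

## 2. Principal component analysis with a known error structure

Let $X$ be a fixed $p\times n$ matrix with variables in rows and samples in columns, where $p\ge n$. We observe $W=X+U$. Until Section 2.3, the error is Gaussian,
$$\operatorname{vec}U\sim\mathcal N(0,\Omega),$$
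with $\Omega$ any known positive definite $np\times np$ matrix. Independent samples with error covariance $\Sigma_U$ correspond to $\Omega=I_n\otimes\Sigma_U$. We use the Mahalanobis inner product $\langle A,B\rangle_\Omega=(\operatorname{vec}A)^T\Omega^{-1}\operatorname{vec}B$ and its norm.

Let $\mathcal M_r$ be the set of matrices of rank at most $r$. The MLPCA fit, its residual and the approximation error are
$$\hat X_r\in\arg\min_{M\in\mathcal M_r}\|W-M\|_\Omega^2,\qquad R_r=\|W-\hat X_r\|_\Omega^2,\qquad \delta_r=\min_{M\in\mathcal M_r}\|X-M\|_\Omega^2 .$$
The minimizer is global, and all choices are taken to be measurable.

For an $r$-dimensional subspace $S\subset\mathbb R^n$, the matrices with all rows in $S$ form a linear space $\mathcal L_S\subset\mathcal M_r$ of dimension $rp$. Let $\Pi_S$ be the orthogonal projection onto $\mathcal L_S$ in the Mahalanobis inner product. The estimated score space $\hat S_r$ is the row space of $\hat X_r$, enlarged to dimension $r$ if necessary. Then $\hat X_r=\Pi_{\hat S_r}W$, and
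$$\|\hat X_r-X\|_\Omega^2=\underbrace{\|X-\Pi_{\hat S_r}X\|_\Omega^2}_{\mathcal E_r^{\rm score}}+\underbrace{\|\hat X_r-\Pi_{\hat S_r}X\|_\Omega^2}_{\mathcal E_r^{\rm load}}. \tag{1}$$
The first term is the part of $X$ that the estimated scores cannot reproduce with any loadings. The second is the distance between the fitted loadings and the best loadings for those scores. Throughout,
$$\varepsilon=\Big(\frac np\log\frac{ep}{n}\Big)^{1/2}\le1 .$$

### 2.1. Fitting the errors

We first bound the fit of an arbitrary set to pure noise. We then apply the bound to $\mathcal M_r$, for Gaussian errors and afterwards for multiplicative errors.

For a non-empty set $\mathcal V\subset\mathbb R^N$, let $h_{\mathcal V}(k)$ be the dimension of the space of functions on $\mathcal V$ given by polynomials of degree at most $k$. The Hilbert series of $\mathcal V$ is
$$H_{\mathcal V}(t)=(1-t)\sum_{k\ge0}h_{\mathcal V}(k)\,t^k,\qquad 0<t<1 .$$
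It equals $1$ for a point and $(1-t)^{-m}$ for an $m$-dimensional linear space. It is unchanged by invertible affine maps, and in particular by whitening.

**Lemma 1.** *Let $\alpha$ run over a finite or countable set, with integer degrees $|\alpha|\ge0$ such that $\sum_\alpha t^{|\alpha|}<\infty$. Let $\phi_\alpha$ be polynomials of degree at most $|\alpha|$, with $0<\sum_\alpha\phi_\alpha(z)^2<\infty$ on $\mathcal V$. Let $Y_\alpha$ be random vectors in a Euclidean space, with $\mathbb E\langle Y_\alpha,Y_{\alpha'}\rangle=\mathbf 1\{\alpha=\alpha'\}$. Then*
$$\mathbb E\sup_{z\in\mathcal V}\frac{\big\|\sum_\alpha t^{|\alpha|/2}\phi_\alpha(z)Y_\alpha\big\|^2}{\sum_\alpha\phi_\alpha(z)^2}\le H_{\mathcal V}(t).$$

The proof is given in Appendix A.1. Bounding a supremum by the dimension of a space of polynomials has precedents for group orbits (Barvinok, 2002; Harrow, 2013). Rónyai *et al.* (2001) used such dimensions to count zero patterns. Lemma 1 requires no symmetry.

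**Theorem 1 (Fit to noise).** *Let $U\sim\mathcal N(0,\Omega)$ in $\mathbb R^N$, with $\Omega$ positive definite. For non-empty $\mathcal V\subset\mathbb R^N$, put*
$$T(\mathcal V)=\sup_{z\in\mathcal V}\{2\langle U,z\rangle_\Omega-\|z\|_\Omega^2\}=\|U\|_\Omega^2-\inf_{z\in\mathcal V}\|U-z\|_\Omega^2 .$$
*Then, for $0<t<1$,*
$$\mathbb E\exp\Big\{\frac{t}{1+t}\,T(\mathcal V)\Big\}\le H_{\mathcal V}(t).$$
*In particular, $\mathbb E\,T(\mathcal V)\le(1+1/t)\log H_{\mathcal V}(t)$. For $\ell>0$, the probability that $T(\mathcal V)$ exceeds this bound by more than $(1+1/t)\ell$ is at most $e^{-\ell}$.*

The proof is given in Appendix A.2.

*Remark 1.* Suppose $\mathcal V$ lies in a complex algebraic variety of pure dimension $m$ and degree $D$. Chardin (1989) proved that $h_{\mathcal V}(k)\le D\binom{k+m}{m}$, so
$$H_{\mathcal V}(t)\le D(1-t)^{-m}. \tag{2}$$
Optimizing over $t$ gives $\mathbb E\,T\le m+O(\sqrt{m\log D})$ when $\log D\le m$, and $\mathbb E\,T\le(2+o(1))\log D$ when $m=o(\log D)$. A linear space and a union of $D$ orthogonal lines show that neither leading coefficient can be lowered. As $T(\mathcal V-\theta)$ is the likelihood ratio statistic for the true mean $\theta\in\mathcal V$, this is a finite-sample bound of Wilks type that remains valid at singular points.

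### 2.2. Additive errors

**Theorem 2 (Scores and loadings).** *For every $X$, every positive definite $\Omega$ and all $1\le r\le n\le p$,*
$$\delta_r\le\mathbb E\,\mathcal E_r^{\rm score}\le(1+\varepsilon)\delta_r+58\,\varepsilon rp, \tag{3}$$
$$(1-20\varepsilon)rp-\tfrac12\varepsilon\delta_r\le\mathbb E\,\mathcal E_r^{\rm load}\le(1+9\varepsilon)rp. \tag{4}$$
*Consequently,*
$$\Big|\,\mathbb E\|\hat X_r-X\|_\Omega^2-(\delta_r+rp)\Big|\le67\,\varepsilon\,(\delta_r+rp). \tag{5}$$
*Moreover, for every $\Omega$, every estimator $\tilde X$ has $\sup_{X\in\mathcal M_r}\mathbb E\|\tilde X-X\|_\Omega^2\ge rp$.*

The proof is given in Appendix B.2. Thus MLPCA is minimax over $\mathcal M_r$ within the factor $1+67\varepsilon$. This factor is bounded, and it tends to one as $p/n\to\infty$, uniformly in $r$ and $\Omega$.

**Theorem 3 (Number of components).** *Fix $\ell>0$, and let $\hat r$ be the smallest $r\in\{0,\dots,n\}$ for which*
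$$R_r\le(n-r)p+2\sqrt{np\ell}+2\ell .$$
*For every $X$ and every positive definite $\Omega$, with probability at least $1-4e^{-\ell}-2e^{-n}$,*
$$\hat r\le\operatorname{rank}X\qquad\text{and}\qquad \delta_{\hat r}\le\mathcal E_{\hat r}^{\rm score}\le80\,\varepsilon\hat rp+8\sqrt{np\ell}+16\ell .$$

The proof is given in Appendix B.3. The rule is well defined because $R_n=0$.

### 2.3. Multiplicative errors

We now drop normality and index the $np$ entries by $i$. Assume that the $W_i$ are independent, with
$$\mathbb E\,W_i=X_i,\qquad \operatorname{Var}W_i\le v_i(X_i),\qquad v_i(x)=\sigma_i^2+\tau_i^2x^2, \tag{6}$$
where $\sigma_i>0$ and $\tau_i\ge0$ are known. The main example is
$$W_i=X_i(1+\eta_i)+\nu_i, \tag{7}$$
with independent centred errors satisfying $\operatorname{Var}\eta_i\le\tau_i^2$ and $\operatorname{Var}\nu_i\le\sigma_i^2$. The proper weights now depend on the unknown $X$, so MLPCA cannot be applied directly.

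Let $K=\max(1,\max_i\tau_i^2)$, and use the truncated standardized loss
$$L(M,X)=\sum_i\min\Big\{\frac{(M_i-X_i)^2}{v_i(X_i)},\,\frac1K\Big\}.$$
For two candidate values $x$ and $y$ of entry $i$, define
$$w_i=\sigma_i^2+\tau_i^2xy+K(y-x)^2,\qquad d_i=\frac{(y-x)^2}{w_i},\qquad a_i=\frac{(y-x)(W_i-x)}{72\,w_i},$$
$$G_i(x,y)=\big(1+a_i+a_i^2/2\big)\big(1-d_i/288\big).$$
The factor $G_i$ measures evidence for $y$ against $x$. Its first bracket comes from the influence function of Catoni (2012), and estimation by pairwise tests follows Birgé (2006). For $\ell>0$, put $\Lambda=r(n+p)(11+\log K)+\ell$ and
$$\mathcal C=\Big\{M\in\mathcal M_r:\ \prod_iG_i(M_i,M_i')\le e^{\Lambda}\ \text{ for all }M'\in\mathcal M_r\Big\}.$$

**Theorem 4 (Additive and multiplicative errors).** *Let $1\le r\le n\le p$.*

*(a) Assume (6) and $\operatorname{rank}X\le r$. With probability at least $1-e^{-\ell}$, the set $\mathcal C$ contains $X$, and every $M\in\mathcal C$ satisfies $L(M,X)\le900\Lambda$.*

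*(b) Suppose also that all $\tau_i\le1$. Take $\ell=r(n+p)$, and let $\check X$ be any point of $\mathcal C$, or zero if $\mathcal C$ is empty. Then $\mathbb E\,L(\check X,X)\le Cr(n+p)$ for a universal constant $C$.*

*(c) In model (7), with all $\tau_i\le1$, $\nu_i\sim\mathcal N(0,\sigma_i^2)$ and any admissible laws for the $\eta_i$, every estimator has $\sup_{X\in\mathcal M_r}\mathbb E\,L(\tilde X,X)\ge r(n+p)/112$.*

The proof is given in Appendix C.

*Remark 2.* Under (6) alone, the truncation cannot be removed. Take $\sigma_i=1$, $\tau_i=0$ and $N=np$. Let each error equal $\pm\sqrt N$ with probability $1/(2N)$ each, and zero otherwise. An observed matrix with a single non-zero entry $\sqrt N$ then has probability bounded away from zero both when $X=0$ and when $X$ has one such entry at a random position. The untruncated minimax risk is therefore of order $np$, even for $r=1$.

## 3. Implications

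We interpret Theorems 2 and 3 in the case where $X$ has rank $r$ and $p$ is much larger than $n$.

### 3.1. Loadings

If the true score space were given, generalized least squares would estimate the $rp$ loadings with risk exactly $rp$. By (4), having to estimate the scores does not change this to first order, even when the signal is weak or the eigenvalues are tied.

For $\Omega=\sigma^2I$, the average squared error of an unnormalized loading is therefore about $\sigma^2$. The $j$th unnormalized loading vector of $X$ has squared length $n\lambda_j$, where $\lambda_j$ is the $j$th eigenvalue of $XX^T/n$. The ratio $\sigma^2/(n\lambda_j)$ agrees with the small-error variance of Hellton & Thoresen (2014).

### 3.2. Scores

By (3), the expected score error is at most $58r\{np\log(ep/n)\}^{1/2}$, a vanishing fraction of the loading error. Let $\Theta$ be the matrix of principal angles between the true and estimated score spaces. Since $\mathcal E_r^{\rm score}\ge n\lambda_r\|\sin\Theta\|_F^2/\|\Omega\|$, we obtain
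$$\mathbb E\|\sin\Theta\|_F^2\le\frac{58\,r\|\Omega\|}{\lambda_r}\Big(\frac pn\log\frac{ep}n\Big)^{1/2}.$$
The Mahalanobis form (3) is stronger, because it gives credit for precise measurements. For $r=1$ and $\Omega=I$, the lower bound of Cai & Zhang (2018) shows that a worst-case score error of order $\sqrt{np}$ is unavoidable. For fixed $r$, a bound valid for all $\Omega$ can thus improve on the order in (3) by at most the square root of the logarithm.

### 3.3. Component selection

With the probability stated in Theorem 3, the rule selects no superfluous component. It selects exactly $r$ components once
$$\delta_{r-1}>80(r-1)\{np\log(ep/n)\}^{1/2}+8\sqrt{np\ell}+16\ell .$$
For fixed $r$ and $\ell$, this threshold is of smaller order than $p$, the cost of one vector of loadings. A component can therefore be detected long before including it lowers the total risk in (5).

## 4. Example – gene- and sample-specific errors

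Split $p\ge4$ genes into two equal groups and the samples into two equal batches. Let the errors be independent, with variance $1$ in the two diagonal blocks and $\omega^2$ in the other two. Let every entry of $X$ equal one. All rows and columns have the same mean error variance, so equalizing them changes nothing. By Theorem 2, the mean squared error of rank-one MLPCA over the precise entries is at most $136\,\omega^2/n$.

For ordinary PCA, the same quantity stays bounded away from zero as $\omega\to0$ with $n$ and $p$ fixed. Indeed, any limit of its fits is a best rank-one approximation $uv^T$ of the limiting data $W_0$, so $W_0v=\|v\|^2u$. If it were exact on the precise blocks, then $u$ and $v$ would be constant and non-zero on each group and batch. Two genes in the same group would then have equal error sums, which has probability zero. Fatou's lemma gives the claim.

The constants in Theorem 2 are chosen for simplicity, and Theorem 1 can be evaluated directly instead. The full lung cancer data set described by Hellton & Thoresen (2014) has $n=107$ and $p=22{,}284$. Taking $a=0.1$ and $b=0.96$ in (8) below gives $\mathbb E\,\mathcal E_r^{\rm load}\le1.38\,rp$ at these dimensions, for every $X$ and $\Omega$.

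After background subtraction, the model of Rocke & Durbin (2001) is $W_i=X_ie^{\eta_i}+\nu_i$ with $\eta_i\sim\mathcal N(0,s^2)$. It satisfies (6) for the matrix $e^{s^2/2}X$, with $\tau_i^2=e^{s^2}-1$. This matrix has the same principal directions as $X$. Theorem 4 therefore applies whatever the range of the expression levels.

## 5. Discussion

For Gaussian errors with known covariance and $p\gg n$, each MLPCA component costs about $p$ units of squared Mahalanobis error, and almost all of this falls on the loadings. Neither heterogeneity nor correlation changes this cost. Under independent multiplicative errors with $\tau_i\le1$, the same order is optimal in the truncated loss.

The results have limits. The covariance must be known in Theorems 2 and 3, and variance bounds must be known in Theorem 4, whose constants are large. Weighted low-rank approximation is NP-hard in the worst case (Gillis & Glineur, 2011), and we do not analyse the iterative algorithms used in practice. We also leave open whether the logarithm in $\varepsilon$ is needed.

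Theorem 1 is not restricted to matrices. If $\theta\in\mathcal V$ and $\hat\theta\in\mathcal V$ fits the data at least as well as $\theta$, then $\|\hat\theta-\theta\|_\Omega^2\le4T((\mathcal V-\theta)/2)$. For $n_1\times n_2\times n_3$ arrays with $r$ trilinear components, the argument for (8) gives $H(1/8)\le2^{r(n_1+n_2+n_3)}$. Any such fit therefore has risk at most $25r(n_1+n_2+n_3)$ under every non-singular Gaussian error covariance.

## References

Baraud, Y., Birgé, L. & Sart, M. (2017). A new method for estimation and model selection: ρ-estimation. *Invent. Math.* **207**, 425–517.

Barvinok, A. (2002). Estimating $L^\infty$ norms by $L^{2k}$ norms for functions on orbits. *Found. Comput. Math.* **2**, 393–412.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Stat.* **42**, 273–325.

Cai, T. T. & Zhang, A. (2018). Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. *Ann. Stat.* **46**, 60–89.

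Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Stat.* **48**, 1148–1185.

Chardin, M. (1989). Une majoration de la fonction de Hilbert et ses conséquences pour l'interpolation algébrique. *Bull. Soc. Math. France* **117**, 305–318.

Gillis, N. & Glineur, F. (2011). Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM J. Matrix Anal. Appl.* **32**, 1149–1165.

Harrow, A. W. (2013). The church of the symmetric subspace. arXiv:1308.6595.

Hellton, K. H. & Thoresen, M. (2014). The impact of measurement error on principal component analysis. *Scand. J. Stat.* **41**, 1051–1063.

Landa, B. & Kluger, Y. (2023). The Dyson equalizer: adaptive noise stabilization for low-rank signal detection and recovery. arXiv:2306.11263.

Landa, B., Strino, F., Parisi, F., Li, R. & Kluger, Y. (2026). Blind noise equalization for large data matrices under general variance profiles. arXiv:2611.08784.

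Laurent, B. & Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Stat.* **28**, 1302–1338.

Law, M., Ritov, Y., Zhang, R. & Zhu, Z. (2021). Rank-constrained least-squares: prediction and inference. arXiv:2111.14287.

Leeb, W. & Romanov, E. (2021). Optimal spectral shrinkage and PCA with heteroscedastic noise. *IEEE Trans. Inf. Theory* **67**, 3009–3037.

Morgan, A. & Sommese, A. (1987). A homotopy for solving general polynomial systems that respects m-homogeneous structures. *Appl. Math. Comput.* **24**, 101–113.

Rocke, D. M. & Durbin, B. (2001). A model for measurement error for gene expression arrays. *J. Comput. Biol.* **8**, 557–569.

Rónyai, L., Babai, L. & Ganapathy, M. K. (2001). On the number of zero-patterns of a sequence of polynomials. *J. Am. Math. Soc.* **14**, 717–735.

Srebro, N., Alon, N. & Jaakkola, T. (2004). Generalization error bounds for collaborative prediction with low-rank matrices. *Adv. Neural Inf. Process. Syst.* **17**.

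Wentzell, P. D., Andrews, D. T., Hamilton, D. C., Faber, K. & Kowalski, B. R. (1997). Maximum likelihood principal component analysis. *J. Chemom.* **11**, 339–366.

Zhang, A. R., Cai, T. T. & Wu, Y. (2022). Heteroskedastic PCA: algorithm, optimality, and applications. *Ann. Stat.* **50**, 53–80.

Zhang, Y. & Kileel, J. (2023). Covering number of real algebraic varieties and beyond: improved bounds and applications. arXiv:2311.05116.

## Appendix A. Proofs of Lemma 1 and Theorem 1

### A.1. Proof of Lemma 1

Let $\mathcal H\subset\ell^2$ be the closed span of the vectors $\phi(z)=(\phi_\alpha(z))_\alpha$, $z\in\mathcal V$. Let $\Pi$ be the orthogonal projection onto $\mathcal H$, and $(f_l)$ an orthonormal basis of $\mathcal H$.

The random operator $Fu=\sum_\alpha t^{|\alpha|/2}u_\alpha Y_\alpha$ is almost surely Hilbert–Schmidt, because $\sum_\alpha t^{|\alpha|}<\infty$. For all $z\in\mathcal V$,
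$$\frac{\|F\phi(z)\|^2}{\|\phi(z)\|^2}\le\sum_l\|Ff_l\|^2 .$$
By the orthonormality of the $Y_\alpha$, the right side has expectation
$$\sum_\alpha t^{|\alpha|}\Pi_{\alpha\alpha}=(1-t)\sum_{k\ge0}t^k\sum_{|\alpha|\le k}\Pi_{\alpha\alpha}.$$

The inner sum is the trace of a finite principal submatrix of $\Pi$. The eigenvalues of this submatrix lie in $[0,1]$, so its trace is at most its rank. Its range lies in the span of the truncated vectors $(\phi_\alpha(z))_{|\alpha|\le k}$, $z\in\mathcal V$. That span has the same dimension as the span of the functions $\phi_\alpha|_{\mathcal V}$, $|\alpha|\le k$, which is at most $h_{\mathcal V}(k)$. ∎

### A.2. Proof of Theorem 1

By affine invariance of the Hilbert series, we may take $\Omega=I$. For multi-indices $\alpha\in\mathbb N_0^N$, let $\phi_\alpha(z)=z^\alpha/\sqrt{\alpha!}$. Let $Y_\alpha=\mathrm{He}_\alpha(U)/\sqrt{\alpha!}$ be the orthonormal Hermite polynomials. Then $\sum_\alpha\phi_\alpha(z)^2=e^{\|z\|^2}$, and the Hermite generating function gives
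$$\sum_\alpha t^{|\alpha|/2}\phi_\alpha(z)Y_\alpha=\exp\{\sqrt t\,\langle U,z\rangle-t\|z\|^2/2\}.$$
The ratio in Lemma 1 is therefore $\exp\{2\sqrt t\langle U,z\rangle-(1+t)\|z\|^2\}$.

Apply the lemma to $c\mathcal V$ with $c=\sqrt t/(1+t)$. At the point $cz$, the exponent is $\frac t{1+t}\{2\langle U,z\rangle-\|z\|^2\}$. This proves the first claim. The others follow from the inequalities of Jensen and Markov. ∎

## Appendix B. Proofs of Theorems 2 and 3

Write $P=rp$ and $Q=rn$, so that $Q\log(ep/n)=\varepsilon^2P$. All norms and inner products in this appendix are Mahalanobis.

### B.1. Two Hilbert series

*Low-rank matrices.* Every $M\in\mathcal M_r$ equals $AZ^T$ with $A\in\mathbb R^{p\times r}$ and $Z\in\mathbb R^{n\times r}$. A homogeneous polynomial of degree $k$ in $M$ is homogeneous of degree $k$ in $A$ and in $Z$ separately. Hence, for $a,b\in(0,1)$,
$$H_{\mathcal M_r}(ab)\le\sum_{k\ge0}\binom{P+k-1}k\binom{Q+k-1}k(ab)^k\le(1-a)^{-P}(1-b)^{-Q}. \tag{8}$$

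Take $a=\varepsilon/(1+\varepsilon)$, $b=1/(1+\varepsilon)$ and $t=ab$. Since $1+1/\varepsilon\le1+\sqrt{p/n}\le ep/n$, we get $\log H_{\mathcal M_r}(t)\le\varepsilon(1+\varepsilon)P$. Also $1+1/t\le(1+4\varepsilon)/\varepsilon\le5/\varepsilon$. Theorem 1, with $Q\le\varepsilon^2P$, gives
$$\mathbb E\,T(\mathcal M_r)\le(1+9\varepsilon)P,\qquad \mathbb P\{T(\mathcal M_r)>(1+14\varepsilon)P\}\le e^{-Q}. \tag{9}$$

*Projections of $X$.* Let $\mathcal B_r=\{\Pi_SX-X:\dim S=r\}$. We claim that $\mathcal B_r$ lies in an irreducible complex variety of dimension $m\le Q$ and degree
$$D\le2^Q\binom{P+Q}{Q}. \tag{10}$$

If the columns of $Z$ form a basis of $S$, then $\Pi_SX=AZ^T$, where $A$ solves the normal equations
$$\langle AZ^T-X,\,A'Z^T\rangle=0\quad\text{for all }A'\in\mathbb R^{p\times r}. \tag{11}$$
These are $P$ polynomial equations, each of degree at most one in $A$ and at most two in $Z$. Regard them as equations over $\mathbb C$. Their coefficient matrix in $A$ is invertible on a Zariski open set $\mathcal Z\subset\mathbb C^{Q}$, which contains every real $Z$ of full rank.

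On $\mathcal Z$, the solution $A(Z)$ defines a regular map $f(Z)=A(Z)Z^T-X$. The Zariski closure $\mathcal Y$ of its image is irreducible, contains $\mathcal B_r$ and has some dimension $m\le Q$. Let $D$ be its degree.

Over a dense open subset of $\mathcal Y$, the fibres of $f$ are non-empty and have dimension $Q-m$. A generic system of $m$ affine equations cuts $\mathcal Y$ in exactly $D$ points, all in this subset. A further $Q-m$ generic affine equations in $Z$ cut each of these $D$ fibres in a finite non-empty set.

Impose the first $m$ equations on $AZ^T-X$, and add the other $Q-m$ equations and (11). This gives $P+Q$ equations in $(A,Z)$, each of degree at most one in $A$ and two in $Z$. They have finitely many solutions with $Z\in\mathcal Z$, and at least $D$ of them. These solutions are isolated because $\mathcal Z$ is open. The multihomogeneous Bézout theorem (Morgan & Sommese, 1987) bounds the number of isolated solutions of such a system by the coefficient of $x^Py^Q$ in $(x+2y)^{P+Q}$. This proves (10).

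By (2) and (10),
$$\log H_{\mathcal B_r}(1/2)\le Q\log(8ep/n)\le\tfrac{10}3\varepsilon^2P .$$
Theorem 1 now gives, for every $c>0$ and $\ell>0$,
$$\mathbb E\,T(c\mathcal B_r)\le10\varepsilon^2P,\qquad \mathbb P\{T(c\mathcal B_r)>10\varepsilon^2P+3\ell\}\le e^{-\ell}. \tag{12}$$
This also holds for $r=0$, when $\mathcal B_0$ is a single point.

### B.2. Proof of Theorem 2

Put $B=\Pi_{\hat S_r}X-X\in\mathcal B_r$. Then $\mathcal E_r^{\rm score}=\|B\|^2\ge\delta_r$ and $\mathcal E_r^{\rm load}=\|\Pi_{\hat S_r}U\|^2$. Expanding $R_r=\|(I-\Pi_{\hat S_r})(X+U)\|^2$ gives
$$R_r-\|U\|^2=\mathcal E_r^{\rm score}-2\langle U,B\rangle-\mathcal E_r^{\rm load}.$$

Evaluating the suprema at $\Pi_{\hat S_r}U\in\mathcal M_r$ and at $cB\in c\mathcal B_r$ gives
$$\mathcal E_r^{\rm load}\le T(\mathcal M_r),\qquad 2\langle U,B\rangle\le c\,\mathcal E_r^{\rm score}+T(c\mathcal B_r)/c .$$
The first inequality and (9) prove the upper bound in (4). The second yields
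$$(1-c)\,\mathcal E_r^{\rm score}\le R_r-\|U\|^2+\mathcal E_r^{\rm load}+T(c\mathcal B_r)/c. \tag{13}$$

Choose a fixed $r$-dimensional $S_*$ with $\|X-\Pi_{S_*}X\|^2=\delta_r$. Then $R_r\le\|(I-\Pi_{S_*})W\|^2$, so $\mathbb E(R_r-\|U\|^2)\le\delta_r-P$. Taking $c=\varepsilon/2$ in (13) and using (12),
$$(1-\varepsilon/2)\,\mathbb E\,\mathcal E_r^{\rm score}\le\delta_r-P+\mathbb E\,\mathcal E_r^{\rm load}+20\varepsilon P .$$
Inserting the upper bound in (4), and using $(1-\varepsilon/2)^{-1}\le1+\varepsilon\le2$, proves (3). Inserting $\mathcal E_r^{\rm score}\ge\delta_r$ instead proves the lower bound in (4). By (1), these bounds add up to (5).

Finally, restrict $X$ to one fixed space $\mathcal L_S$. This is a standard Gaussian location model of dimension $P$, whose minimax squared-error risk is $P$. ∎

### B.3. Proof of Theorem 3

A $\chi_m^2$ variable exceeds $m+2\sqrt{m\ell}+2\ell$ with probability at most $e^{-\ell}$. It falls below $m-2\sqrt{m\ell}$ with probability at most $e^{-\ell}$ (Laurent & Massart, 2000).

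Let $r_0$ be the rank of $X$ and $S_0$ its row space. Then $R_{r_0}\le\|(I-\Pi_{S_0})U\|^2\sim\chi^2_{(n-r_0)p}$. Outside an event of probability $2e^{-\ell}$, we therefore have
$$\hat r\le r_0,\qquad \|U\|^2\ge np-2\sqrt{np\ell}.$$

Next use (9) for each $r\ge1$, and (12) with $\ell+rn$ in place of $\ell$ for each $r\ge0$. Outside a further event of probability $2e^{-n}+2e^{-\ell}$,
$$\mathcal E_r^{\rm load}\le(1+14\varepsilon)rp,\qquad T(\mathcal B_r/2)\le13\varepsilon rp+3\ell\qquad\text{for all }r .$$
Apply (13) with $r=\hat r$ and $c=1/2$. By the definition of $\hat r$,
$$\tfrac12\mathcal E_{\hat r}^{\rm score}\le-\hat rp+4\sqrt{np\ell}+2\ell+(1+14\varepsilon)\hat rp+26\varepsilon\hat rp+6\ell ,$$
which is the stated bound. ∎

## Appendix C. Proof of Theorem 4

### C.1. One entry

Fix an entry and suppress $i$. For real $x$ and $y$, write $v=v(x)$ and
$$z=\sqrt{K/v}\,(y-x),\qquad s=\frac{2z}{1+z^2},\qquad \rho=\frac{z^2}{1+z^2},\qquad q=\frac{\tau^2x}{2\sqrt{Kv}} .$$
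Then $|s|\le1$, $s^2\le4\rho$, $|q|\le1/2$ and $w=v(1+z^2)(1+qs)$. Hence $w$ lies between $1/2$ and $3/2$ times $v+K(y-x)^2$, and
$$0\le d\le2,\qquad \rho\le\tfrac32Kd,\qquad d\ge\tfrac13\min\{(y-x)^2/v,\,1/K\}. \tag{14}$$
In particular, $G(x,y)>0$.

Now let $x$ be the true value and put $\xi=(W-x)/\sqrt v$. Then $\mathbb E\,\xi=0$ and $\mu=\mathbb E\,\xi^2\le1$. Let $\beta=1/(72\sqrt K)$ and $\beta_j=\beta(-2q)^{j-1}$, so that $|\beta_j|\le\beta$. Summing a geometric series gives
$$a=\frac{\beta\xi s}{2(1+qs)}=\sum_{j\ge1}2^{-j}a^{(j)},\qquad a^{(j)}=\beta_j\xi s^j .$$

On $(\mathbb R^2)^{\otimes j}$, let $e_0=(1,0)^{\otimes j}$ and $J=\begin{pmatrix}0&1\\1&0\end{pmatrix}^{\otimes j}$, and define
$$\Gamma_j=I+\beta_j\xi J+2\beta^2(\xi^2-\mu)(I-e_0e_0^T).$$
This matrix does not depend on $y$, and $\mathbb E\,\Gamma_j=I$.

It is also positive semidefinite. Write $u=u_0e_0+u'$ with $u'\perp e_0$. As $e_0^TJe_0=0$ and $\|J\|=1$, we have $|u^TJu|\le2|u_0|\|u'\|+\|u'\|^2$. Minimizing over $u_0$ gives
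$$u^T\Gamma_ju\ge(1-\beta|\xi|+\beta^2\xi^2-2\beta^2)\|u'\|^2\ge(3/4-2\beta^2)\|u'\|^2\ge0 .$$
For $u=(1,z)^{\otimes j}$, we have $u^T\Gamma_ju=(1+z^2)^jF_j$, where
$$F_j=1+a^{(j)}+2\beta^2(\xi^2-\mu)\{1-(1-\rho)^j\}\ge0 .$$

Put $t=(1+\beta^2/3)^{-1}$ and $\gamma=(1+z^2)/(1+z^2/t)=(1+\beta^2\rho/3)^{-1}$. We claim that
$$\sum_{j\ge1}2^{-j}\gamma^jF_j\ge G(x,y). \tag{15}$$

Let $\kappa=2\beta^2\xi^2\rho$, $g_j=1+a^{(j)}+\kappa$ and $g=\sum_j2^{-j}g_j=1+a+\kappa$. Both $|a^{(j)}|$ and $|a|$ are at most $\sqrt{2\kappa}\le(1+\kappa)/\sqrt2$. Therefore
$$0<g_j\le6g,\qquad g\ge1+a+a^2/2\ge1/2 .$$
Since $\rho\le1-(1-\rho)^j\le j\rho$, we have $F_j\ge g_j-2\beta^2j\rho$. Also $1-j\beta^2\rho/3\le\gamma^j\le1$. Combining these,
$$\gamma^jF_j\ge g_j-\tfrac13j\beta^2\rho\,g_j-2j\beta^2\rho\ge g_j-6j\beta^2\rho\,g .$$
As $\sum_jj2^{-j}=2$, the left side of (15) is at least $g(1-12\beta^2\rho)$. By (14), $12\beta^2\rho\le d/288$. This proves (15).

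### C.2. Proof of (a) and (b)

*Coverage.* Fix an integer $j_i\ge1$ for each entry. Use the notation above with $x=X_i$ and $y=M_i'$, so that $z_i$ is an affine function of $M'$. Apply Lemma 1 on $\mathcal M_r$ to the coordinates of
$$\phi(M')=\bigotimes_i(1,z_i/\sqrt t)^{\otimes j_i}.$$
They are indexed by binary strings $\alpha$, with $|\alpha|$ the number of ones. Let the $Y_\alpha$ be the columns of $(\bigotimes_i\Gamma_{i,j_i})^{1/2}$. By independence, $\mathbb E\bigotimes_i\Gamma_{i,j_i}=I$, as the lemma requires. We obtain
$$\mathbb E\sup_{M'\in\mathcal M_r}\prod_i\gamma_i^{j_i}F_{i,j_i}\le H_{\mathcal M_r}(t).$$

Average this over $(j_i)$ with weights $\prod_i2^{-j_i}$. The supremum of an average is at most the average of the suprema. Hence (15), and (8) with both parameters equal to $\sqrt t$, give
$$\mathbb E\sup_{M'\in\mathcal M_r}\prod_iG_i(X_i,M_i')\le(1-\sqrt t)^{-r(n+p)}\le(e^{11}K)^{r(n+p)}.$$
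The last step uses $(1-\sqrt t)^{-1}\le2/(1-t)=2+31104K$. By Markov's inequality, $\mathbb P(X\notin\mathcal C)\le e^{-\ell}$.

*Diameter.* The functions $w$ and $d$ are symmetric in $x$ and $y$. Thus $a=a(x,y)$ and $a'=a(y,x)$ satisfy $a+a'=d/72$, whatever the observation. By the Cauchy–Schwarz inequality,
$$(1+a+a^2/2)(1+a'+a'^2/2)=\tfrac14\{(1+a)^2+1\}\{1+(1+a')^2\}\ge(1+d/144)^2 .$$
For $0\le d\le2$, we have $(1+d/144)(1-d/288)\ge e^{d/300}$. Hence $G(x,y)G(y,x)\ge e^{d/150}$.

If $M$ and $M'$ both belong to $\mathcal C$, multiplying over the entries gives $\sum_id_i(M_i,M_i')\le300\Lambda$. On the event $X\in\mathcal C$, the last inequality in (14) then gives $L(M,X)\le900\Lambda$ for all $M\in\mathcal C$. This proves (a).

For (b), we have $K=1$ and $\Lambda=12r(n+p)$. The loss never exceeds $np$, so the event $X\notin\mathcal C$ contributes at most $np\,e^{-r(n+p)}\le1$ to the risk. ∎

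### C.3. Proof of (c)

Let the $rp$ entries in the first $r$ columns of $X$ be independent and uniform on $\{0,\sigma_i\}$, and let all other entries be zero. Then $X\in\mathcal M_r$, and only $W_i$ carries information about $X_i$.

By convexity, the Kullback–Leibler divergence of the law of $W_i$ under $X_i=\sigma_i$ from its law under $X_i=0$ is at most $\mathbb E(1+\eta_i)^2/2\le1$. By Pinsker's inequality, any guess of $X_i$ is wrong with probability at least $(1-2^{-1/2})/2\ge1/7$.

Round $\tilde X_i$ to the nearer of the two values. If the result is wrong, then $|\tilde X_i-X_i|\ge\sigma_i/2$. Since $v_i(X_i)\le2\sigma_i^2$, the entry then contributes at least $1/8$ to the loss. The Bayes risk is therefore at least $rp/56\ge r(n+p)/112$. ∎
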